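# Order splitting across pools with unknown delivery functions: the price of fast convergence to a continuous limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a dark pool executes the minimum of the request and of a hidden quantity, the algorithm of Laruelle, Lehalle and Pagès learns the optimal split of an order at rate $n^{-1/2}$, under regularity assumptions. These authors also propose a model in which each pool has a concave delivery function. We show that, if these functions are unknown, this rate costs a fixed fraction of the profit in the worst case. We consider $N\ge2$ pools, i.i.d. inputs, and arbitrary procedures whose allocations converge to a deterministic limit, this limit being continuous on a parametric family of pro rata markets. If the root mean square distance to the limit must be $O(n^{-\beta})$ in each market, the supremum of the fraction of the optimal profit that can be guaranteed is $1$ for $\beta\le\frac14$, $\frac{N}{2N-1}$ for $\frac14<\beta\le\frac12$, and $\frac1N$ for $\beta>\frac12$. The bound $\frac N{2N-1}$ also holds for every such procedure obeying a Central Limit Theorem. It comes from a rigidity property: the limit of a fast procedure cannot react to the slopes of the delivery functions. The hard markets have equal rebates and orders of constant size. A recursive procedure with no tuning parameter attains the bound.

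*AMS classification:* 62L20, secondary: 62C20, 91B32.

## 1 Introduction

A trader who splits an order among $N$ dark pools learns about them only through the quantities they execute. In the model of Laruelle, Lehalle and Pagès [11], pool $i$ answers a request $x$ with $\min(x,D_i)$. This answer tells whether the request was filled completely, so each order provides an unbiased sample of the gradient of the mean profit. The stochastic Lagrangian algorithm of [11] is built on this fact. For i.i.d. inputs, and under regularity assumptions, it converges to the optimal allocation and satisfies a Central Limit Theorem (CLT) at rate $n^{-1/2}$. The same execution rule underlies [1, 8, 12].

Section 8.1 of [11] suggests replacing $D_i$ by a delivered quantity $\psi(x,D_i)$, concave in $x$, and inserting the derivative of $\psi$ into the algorithm. The trader must then be able to evaluate this derivative. Consider however a pool which shares its liquidity $D$ pro rata between the request $x$ and a hidden competing volume $q$, so that it delivers $xD/(x+q)$. A partial fill may come from a small uncontested pool, where asking for more is useless. It may also come from a large crowded pool, where doubling the request almost doubles the fill. To tell them apart one has to vary the request, which conflicts with fast convergence.

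This conflict is well understood when the target is the exact optimum. Pearlmutter [13] derived the barrier $n^{-1/4}$ for the queries of unbiased procedures which observe noisy values of a quadratic function. Regret lower bounds of order $\sqrt n$ express the same phenomenon: see Cope [5], Shamir [15], Broder and Rusmevichientong [3] for pricing, and Bachoc et al. [2] for budget allocation. For finitely many arms, Chen and Lu [4] and Wang, Ye and Zhong [17] recently determined a trade-off between regret and the variability of the allocation. These results leave room for a natural compromise: keep the rate $n^{-1/2}$, and aim at a regularized target which earns, say, $99\%$ of the optimal profit.

We prove that this compromise does not exist, and we compute what can be guaranteed instead. Suppose that the allocations converge at rate $n^{-\beta}$ in root mean square, and that their limit is deterministic and continuous in the parameters of pro rata pools. The supremum of the worst-case fraction of the optimal profit is then

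$$
e_N(\beta)=\begin{cases}1&\text{if }0<\beta\le 1/4,\\[2pt] \dfrac N{2N-1}&\text{if }1/4<\beta\le1/2,\\[6pt] 1/N&\text{if }\beta>1/2.\end{cases}\tag{1.1}
$$

The middle bound also applies to any procedure with such a limit that satisfies a CLT. With two pools, it loses arbitrarily close to a third of the optimal profit, or more, on some markets. The rates are assumed market by market, with no uniformity, and the procedure need not be recursive.

The main step is a rigidity theorem. If we deform the delivery functions while preserving the law of the fills at the limit of a fast procedure, then this limit does not move, however large the deformation. Stochastic approximation is known to satisfy a CLT at equilibria defined through the distribution which they themselves induce [6]. Our theorem is a kind of converse in the present model.

Locally, the proof compares two markets whose response curves cross at one action, as in [2, 3, 15]. The new point is to integrate this comparison into an exact global statement. We move along a curve of markets defined by the procedure itself, and use a Baire category argument of the kind familiar from the Denjoy integral [14]. The conclusion resembles the constancy of continuous solutions of conservation laws along their characteristics [7].

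Section 2 describes the model and states the main theorem. Section 3 proves the rigidity property, and Section 4 turns it into a loss of profit. Section 5 constructs an optimal procedure with rate $n^{-1/2}$. Section 6 treats the slow regime and completes the proof of (1.1). Section 7 discusses the assumptions. A lemma of real analysis is proved in the Appendix.

**Notations.**

- $N\ge2$, $\mathcal I_N=\{1,\dots,N\}$ and $\mathcal P_N=\{r\in\mathbb R_+^N:\sum_ir_i=1\}$.
- $|\cdot|$ is the Euclidean norm and $x_+=\max(x,0)$.

## 2 A model with unknown delivery functions

### 2.1 Static description

A *market* consists of rebates $\rho_i>0$, delivery functions $\psi_i$, and the law of a non-negative random vector $(V,D_1,\dots,D_N)$, where $V>0$ and $\mathbb E V^2<\infty$. As in [11], $\psi_i:\mathbb R_+^2\to\mathbb R_+$ is Borel, non-decreasing and concave in its first variable, and $\psi_i(x,y)\le y$. The mean execution functions and the mean profit are

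$$
\varphi_i(u)=\rho_i\,\mathbb E\min\big(uV,\psi_i(uV,D_i)\big),\qquad \Phi(r)=\sum_i\varphi_i(r_i),\qquad \Phi^*=\max_{\mathcal P_N}\Phi .
$$

We assume that $\varphi_i(1)>0$ for every $i$. Each $\varphi_i$ is concave and non-decreasing on $\mathbb R_+$, with $0\le\varphi_i(u)\le\rho_iu\,\mathbb EV$. Hence the *mean yield* $\chi_i(u)=\varphi_i(u)/u$ extends to a continuous non-increasing function on $[0,1]$, and

$$
0<\mu:=\min_j\varphi_j(1)\ \le\ \chi_i(u)\ \le\ \bar\mu:=\max_j\rho_j\,\mathbb EV.\tag{2.1}
$$

### 2.2 Pro rata markets

Fix $\sigma>0$. Let $Z_i=\exp(\sigma G_i-\sigma^2/2)$, where the $G_i$ are independent standard Gaussian variables, and write $Z$ for a variable with the same law. To each $p=(m,q)\in\Theta:=\mathbb R^N\times(0,\infty)^N$ we attach the market

$$
V=1,\qquad\rho_i=1,\qquad D_i=e^{m_i}Z_i,\qquad\psi_i(x,y)=\frac{xy}{x+q_i}.
$$

The execution rule $\min(x,D_i)$ corresponds to the boundary value $q_i=0$. In the market $p$, pool $i$ answers a request $u$ with

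$$
u\min\big(1,Z_i\,e^{a_i(p,u)}\big),\qquad\text{where}\quad a_i(p,u):=m_i-\log(q_i+u).\tag{2.2}
$$

We write $a(p,r)=(a_i(p,r_i))_{i\in\mathcal I_N}$. This vector determines the law of the fills at the allocation $r$.

### 2.3 Procedures and their rates

The inputs $(V^n,D_1^n,\dots,D_N^n)_{n\ge1}$ are i.i.d. A *procedure* is a sequence $(r^n)_{n\ge0}$ of $\mathcal P_N$-valued variables, $r^n$ being the split of order $n+1$. Each $r^n$ is a measurable function of an independent random seed $\xi$, of $V^1,\dots,V^n$, and of the quantities executed by the pools on the first $n$ orders. These functions may depend on the rebates, but not on the rest of the market.

We say that the procedure has *limit* $R\in\mathcal P_N$ in a given market if $R$ is deterministic and

$$
b_n:=\sum_{k=0}^{n-1}\mathbb E|r^k-R|^2=o(n).
$$

Its mean profit per order then tends to $\Phi(R)$, and we call $\Phi(R)/\Phi^*$ its *efficiency* in this market. Our structural assumption is the following.

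**(CONT)** The procedure has a limit $R(p)$ in every pro rata market $p$, and $R$ is continuous on $\Theta$.

We use three conditions on the speed. Each of them concerns a single market.

**(TIGHT)** The sequence $\sqrt n\,(r^n-R)$ is tight. This holds under a CLT.

**(MS)** $b_n=o(\sqrt n)$.

**(FAST)** $\sqrt n\,(r^n-R)\to0$ in probability.

For $\beta>0$, let $\mathcal A_\beta$ be the class of procedures which satisfy (CONT) and which have, in every market, a limit $R$ with $\mathbb E|r^n-R|^2=O(n^{-2\beta})$. The implied constant may depend on the market. Set

$$
e_N(\beta)=\sup_{\mathcal A_\beta}\ \inf_{\text{markets}}\ \frac{\Phi(R)}{\Phi^*}.
$$

**Theorem 2.1.** *For every $N\ge2$ and $\sigma>0$, the function $e_N$ is given by (1.1). For $\beta>1/4$ the supremum is attained.*

## 3 Fast procedures: a rigidity property

In this section and the next one we fix a procedure satisfying (CONT), and we only consider pro rata markets. The procedure may use the knowledge of this family and of $\sigma$.

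### 3.1 Comparison of two markets

**Lemma 3.1.** *Let $H$ be a $[0,1]$-valued measurable function of $(r^0,\dots,r^n)$. For all $p,\tilde p\in\Theta$,*

$$
|\mathbb E_pH-\mathbb E_{\tilde p}H|^2\le\frac1{4\sigma^2}\sum_{k=0}^{n-1}\mathbb E_p\big|a(p,r^k)-a(\tilde p,r^k)\big|^2 .
$$

**Proof.** Put $Y^k=a(p,r^{k-1})+\sigma G^k$, where $G^k$ is the Gaussian vector of order $k$. By (2.2), pool $i$ executes $r_i^{k-1}\min(1,\exp(Y_i^k-\sigma^2/2))$. By induction, $r^k$ is a function of $(\xi,Y^1,\dots,Y^k)$, and this function does not depend on $p$.

Given the past, $Y^k$ has law $\mathcal N(a(p,r^{k-1}),\sigma^2I_N)$. By the chain rule, the relative entropy between the laws of $(\xi,Y^1,\dots,Y^n)$ under $p$ and $\tilde p$ equals twice the right-hand side of the claim. By Pinsker's inequality, the squared total variation distance is at most half the relative entropy. $\square$

In particular, the law of $(r^0,\dots,r^n)$ is continuous in $p$ for the total variation distance.

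### 3.2 Paths along which the limit is constant

Let $(p(s))_{s\in[0,1]}$ be a continuous path in $\Theta$. Write $\mathbb E_s$ and $b_n(s)$ for the objects attached to $p(s)$, and set

$$
f(s)=R(p(s)),\qquad\omega(s,t)=\max_{s\le v\le t}|f(v)-f(s)|.
$$

**Proposition 3.1.** *The function $f$ is constant in each of the following cases, where $K$ is a finite constant and the inequalities are required for all $s<t$ and $r\in\mathcal P_N$.*

*(a) At every point of the path (TIGHT) or (MS) holds, and*

$$
|a(p(t),r)-a(p(s),r)|\le K(t-s)\big(|r-f(s)|+\omega(s,t)\big).\tag{3.1}
$$

*(b) At every point of the path (FAST) holds, and $|a(p(t),r)-a(p(s),r)|\le K(t-s)$.*

**Proof.** Fix $\varepsilon\in(0,1/2]$. We show that $f$ is $\varepsilon$-Lipschitz. Define

$$
B_n(s,\delta)=\frac{K^2\delta^2}{2\sigma^2}\big(b_n(s)+n\delta^2\big)\ \text{ in case (a)},\qquad B_n(s,\delta)=\frac{K^2n\delta^2}{4\sigma^2}\ \text{ in case (b)}.
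$$

By Lemma 3.1, if $s<t$ and $\delta=\max(t-s,\omega(s,t))$, then

$$
|\mathbb E_sH-\mathbb E_tH|^2\le B_n(s,\delta)\tag{3.2}
$$

for every $[0,1]$-valued function $H$ of $(r^0,\dots,r^n)$.

**Step 1 (a countable family of closed sets).** A *scheme* assigns to each $\delta>0$ a horizon $n_\delta$ and a statistic $T_\delta$. We use three schemes for each integer $L\ge1$.

| Type | $n_\delta$ | $T_\delta$ |
|---|---|---|
| I | $\lceil L\delta^{-2}\rceil$ | $r^{n_\delta}$ |
| II | $\lceil\delta^{-4}/L\rceil$ | $n_\delta^{-1}\sum_{k<n_\delta}r^k$ |
| III | $\lceil\delta^{-2}/L\rceil$ | $r^{n_\delta}$ |

Let $g_\delta(x)=\min(1,|x|/(\varepsilon\delta))$. For each scheme and each integer $M\ge1$, let $E$ be the set of $s\in[0,1]$ such that

$$
\mathbb E_s\,g_\delta\big(T_\delta-f(s)\big)\le\frac18\quad\text{and}\quad B_{n_\delta}(s,\delta)\le\frac1{16}\qquad\text{for all }\delta\in(0,1/M].\tag{3.3}
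$$

For fixed $\delta$, both left-hand sides are continuous in $s$, by Lemma 3.1 and the continuity of $f$. So these countably many sets are closed.

**Step 2 (these sets cover $[0,1]$).** Given $s$, we need a scheme for which both inequalities in (3.3) hold for all small $\delta$.

Suppose that we are in case (a) and that (TIGHT) holds at $s$. Choose $A$ such that $\mathbb P_s(\sqrt n\,|r^n-f(s)|>A)\le1/16$ for all $n$. With type I,

$$
\mathbb E_s\,g_\delta(T_\delta-f(s))\le\frac1{16}+\frac A{\varepsilon\sqrt L},
$$

which is at most $1/8$ for $L$ large. For this $L$, we have $B_{n_\delta}(s,\delta)\to0$ as $\delta\to0$, because $b_n(s)=o(n)$.

Suppose that we are in case (a) and that (MS) holds at $s$. With type II, Jensen's inequality gives

$$
\mathbb E_s|T_\delta-f(s)|^2\le b_{n_\delta}(s)/n_\delta=o(n_\delta^{-1/2})=o(\delta^2),
$$

so the first quantity in (3.3) tends to $0$. Moreover $\delta^2b_{n_\delta}(s)\to0$. Hence $B_{n_\delta}(s,\delta)\to K^2/(2\sigma^2L)$, which is less than $1/16$ for $L$ large.

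In case (b) we use type III. Since $1/\delta\le\sqrt{Ln_\delta}$, (FAST) shows that the first quantity tends to $0$. The second one tends to $K^2/(4\sigma^2L)$, which is less than $1/16$ for $L$ large.

**Step 3 (increments on one set).** Let $s<t$ belong to the same set $E$, and put $\delta=\max(t-s,\omega(s,t))$. By uniform continuity of $f$, we have $\delta\le1/M$ as soon as $t-s$ is small enough. Using the subadditivity of $g_\delta$, then (3.2) and (3.3), we get

$$
g_\delta(f(t)-f(s))\le\mathbb E_s\,g_\delta(T_\delta-f(s))+\mathbb E_s\,g_\delta(T_\delta-f(t))\le\frac18+\Big(\frac18+\frac14\Big)<1 .
$$

Therefore

$$
|f(t)-f(s)|\le\varepsilon\max\big(t-s,\omega(s,t)\big).
$$

By Lemma A.1 in the Appendix, $f$ is $\varepsilon$-Lipschitz on $[0,1]$. Since $\varepsilon$ is arbitrary, $f$ is constant. $\square$

### 3.3 The limit ignores the slopes

**Theorem 3.1.** *Assume (CONT), and assume that in every pro rata market (TIGHT) or (MS) holds. Let $p\in\Theta$ and $r=R(p)$. If $\tilde p\in\Theta$ satisfies $a(\tilde p,r)=a(p,r)$, then $R(\tilde p)=r$.*

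**Interpretation.** The condition on $\tilde p=(\tilde m,\tilde q)$ reads

$$
\tilde m_i=m_i+\log\frac{\tilde q_i+r_i}{q_i+r_i},\qquad i\in\mathcal I_N,\tag{3.4}
$$

and leaves $\tilde q$ free. So an almost linear pool can be replaced by an almost saturated one with no effect on the limit. The procedure may well collect enough data to distinguish the two markets, since $b_n$ may diverge. The theorem says that its limit cannot use this information.

**Proof.** Put $q(s)=q+s(\tilde q-q)$ and consider the differential equation

$$
\dot m_i(s)=\frac{\tilde q_i-q_i}{q_i(s)+R_i(m(s),q(s))},\quad i\in\mathcal I_N,\qquad m(0)=m.\tag{3.5}
$$

Its right-hand side is bounded and continuous on $[0,1]\times\mathbb R^N$. By Peano's theorem it has a $C^1$ solution on $[0,1]$. We choose one, and set $p(s)=(m(s),q(s))$ and $f=R\circ p$. For $u\in[0,1]$,

$$
\Big|\frac{d}{ds}a_i(p(s),u)\Big|=|\tilde q_i-q_i|\,\Big|\frac1{q_i(s)+f_i(s)}-\frac1{q_i(s)+u}\Big|\le K|u-f_i(s)|,
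$$

with $K=\max_i|\tilde q_i-q_i|/\min(q_i,\tilde q_i)^2$. Integrating over $[s,t]$ gives (3.1). By Proposition 3.1(a), $f\equiv r$.

Equation (3.5) can now be integrated explicitly, and $m(1)$ is the vector $\tilde m$ of (3.4). Hence $R(\tilde p)=f(1)=r$. $\square$

## 4 The loss of efficiency

**Theorem 4.1.** *Assume (CONT).*

*(a) If in every pro rata market (TIGHT) or (MS) holds, then the infimum of the efficiency over these markets is at most $N/(2N-1)$.*

*(b) Let $\theta\in(0,1)$ and $\varepsilon>0$, and let $\sigma$ be small enough in terms of $\theta$ and $\varepsilon$. Under the assumption of (a), there is a pro rata market in which*

$$
|\Phi(R)-\theta|\le\varepsilon\qquad\text{and}\qquad\Phi^*\ge\theta+\Big(1-\frac1N\Big)\theta(1-\theta)-\varepsilon .
$$

*(c) If (FAST) holds in every pro rata market, then $R$ is constant on $\Theta$ and the infimum of the efficiency is at most $1/N$.*

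**Remarks.**

- No procedure converges to the optimal allocation with a CLT at rate $n^{-1/2}$ in every pro rata market. Here (CONT) is automatic. Indeed, the function (2.2) is strictly concave in $u$ on the event $\{Z_ie^{m_i}<q_i\}$. So $\Phi$ is strictly concave, and its unique maximizer is continuous in $p$.
- In these markets $\Phi$ is the mean executed fraction of the order. Claim (b) shows that the loss is not confined to illiquid markets. With four pools and small noise, there is a market where the procedure fills about $50\%$ of each order, whereas a fixed split fills more than $68\%$.

**Proof.** **Step 1 (the hard market).** Fix $\theta,\lambda\in(0,1)$ and $Q>1$. Let $p$ be the market with $q_i=Q$ and $e^{m_i}=\theta Q$ for every $i$. Put $r=R(p)$ and choose $j$ such that $r_j\le1/N$.

Set $\tilde q_j=Q$ and $\tilde q_i=1/Q$ for $i\ne j$, and define $\tilde m$ by (3.4). By Theorem 3.1, $R(\tilde p)=r$. From now on we work in the market $\tilde p$, where

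$$
\varphi_i(u)=\mathbb E\min\big(u,Z\,d_i(u)\big),\qquad d_i(u)=\frac{\theta Q}{Q+r_i}\cdot\frac{(\tilde q_i+r_i)\,u}{\tilde q_i+u}.
$$

Since $\mathbb EZ=1$, the map $d\mapsto\mathbb E\min(u,Zd)$ is non-decreasing and $1$-Lipschitz. Put $w(x)=\mathbb E\min(x,\theta Z)$. From $\theta r_i-r_i/Q\le d_i(r_i)\le\theta r_i$ we get

$$
w(1)-1/Q\le\Phi(r)\le w(1).\tag{4.1}
$$

**Step 2 (a better split).** Define $v\in\mathcal P_N$ by $v_i=\lambda r_i$ for $i\ne j$ and $v_j=1-\lambda(1-r_j)$. Then $d_j(v_j)=\theta Qv_j/(Q+v_j)\ge\theta v_j-1/Q$. For $i\ne j$,

$$
d_i(v_i)\ge\theta\Big(1-\frac1Q\Big)\frac{\lambda r_i^2}{\lambda r_i+1/Q}\ge\theta\Big(1-\frac1Q\Big)\Big(r_i-\frac1{\lambda Q}\Big)\ge\theta r_i-\frac2{\lambda Q}.
$$

Consequently,

$$
\Phi(v)\ge(1-r_j)\,w(\lambda)+\big(1-\lambda(1-r_j)\big)\,w(1)-\frac{2N}{\lambda Q}.
$$

The function $w$ is concave and $w(0)=0$, so $w(\lambda)\ge\lambda w(1)$. As $r_j\le1/N$,

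$$
\Phi^*\ge w(1)+\Big(1-\frac1N\Big)\big(w(\lambda)-\lambda w(1)\big)-\frac{2N}{\lambda Q}.\tag{4.2}
$$

**Step 3 (conclusion).** (a) Letting $Q\to\infty$ in (4.1) and (4.2), we see that the infimum of the efficiency is at most

$$
\Big[1+\Big(1-\frac1N\Big)\Big(\frac{w(\lambda)}{w(1)}-\lambda\Big)\Big]^{-1}.
$$

For fixed $x>0$, we have $w(x)/\theta=\mathbb E\min(x/\theta,Z)\to1$ as $\theta\to0$. We let $\theta\to0$, then $\lambda\to0$, and obtain $N/(2N-1)$.

(b) Take $\lambda=\theta$. Both $w(\theta)$ and $w(1)$ tend to $\theta$ as $\sigma\to0$. It remains to take $Q$ large in (4.1) and (4.2).

(c) Proposition 3.1(b) applies to every segment in $\Theta$, so $R$ is a constant $r$. Choose $j$ with $r_j\le1/N$. Fix $q$, and let $m_j\to+\infty$ and $m_i\to-\infty$ for $i\ne j$. Then $\Phi(r)\to r_j$, whereas $\Phi^*\ge\varphi_j(1)\to1$. $\square$

## 5 An optimal procedure with rate $n^{-1/2}$

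We return to the general markets of Section 2.1.

### 5.1 The equilibrium

**Proposition 5.1.** *There are a unique $R\in\mathcal P_N$ and a number $c>0$ such that, for every $i\in\mathcal I_N$,*

$$
(1-R_i)\chi_i(R_i)\le c,\qquad\text{with equality if }R_i>0.\tag{5.1}
$$

*On pro rata markets, $R$ is continuous in $p$. In every market, $\Phi(R)\ge\frac N{2N-1}\Phi^*$.*

**Comments.** The reinforcement procedure of [11, Section 6] makes the proportions $r_i$ proportional to the profits. Condition (5.1) makes the odds $R_i/(1-R_i)$ proportional to the profits. A factor $1-R_i$ appears in the same way, applied to marginal utilities, in the equilibria studied by Johari and Tsitsiklis [10]. We borrow from there the use of a modified concave objective.

**Proof.** The function $u\mapsto(1-u)\chi_i(u)$ is continuous and strictly decreasing on $[0,1]$. Hence

$$
W(r)=\sum_i\int_0^{r_i}(1-u)\chi_i(u)\,du
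$$

is $C^1$ and strictly concave, and (5.1) characterizes its unique maximizer on $\mathcal P_N$. Some $R_i$ is less than $1$, so $c>0$. It follows that every $R_i$ is less than $1$. On pro rata markets, $W$ is jointly continuous in $(p,r)$ by (2.2), so its unique maximizer is continuous in $p$.

Let $v\in\mathcal P_N$. We use the monotonicity of $\varphi_i$ and $\chi_i$, then the inequality $(v_i-R_i)_+\le v_i(1-R_i)$:

$$
\varphi_i(v_i)\le\varphi_i(R_i)+\chi_i(R_i)(v_i-R_i)_+\le\varphi_i(R_i)+c\,v_i .\tag{5.2}
$$

Thus $\Phi^*\le\Phi(R)+c$. On the other hand, by convexity of $u\mapsto u/(1-u)$,

$$
\Phi(R)=c\sum_i\frac{R_i}{1-R_i}\ge\frac{cN}{N-1}.
$$

Hence $\Phi^*\le(2-1/N)\,\Phi(R)$. $\square$

### 5.2 Design and convergence of the algorithm

The algorithm stores a point $x^n\in\mathcal P_N$ and weights $A^n_i$, starting from $x_i^0=1/N$ and $A_i^0=1$. Order $n+1$ is split according to

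$$
r_i^n=\frac{n\,x_i^n+1/N}{n+1}>0 .
$$

Let $X_i^{n+1}$ be $\rho_i$ times the quantity executed by pool $i$, divided by $r_i^n$. The update is

$$
A_i^{n+1}=A_i^n+X_i^{n+1},\qquad x^{n+1}=\operatorname*{argmin}_{x\in\mathcal P_N}\sum_i\Big[A_i^n(x_i-x_i^n)^2+X_i^{n+1}(1-x_i)^2\Big].\tag{5.3}
$$

Equivalently, $x^{n+1}$ is the projection on $\mathcal P_N$, for the Euclidean norm with weights $A_i^{n+1}$, of the vector with coordinates

$$
x_i^n+\frac{X_i^{n+1}(1-x_i^n)}{A_i^{n+1}}.
$$

Normalizing steps by an accumulated curvature is classical in online optimization [9]. Here the curvature is supplied by the observed yields, so there is no gain constant to choose.

**Theorem 5.1.** *In every market, the procedure (5.3) satisfies $\mathbb E|r^n-R|^2=O(1/n)$, where $R$ is given by (5.1).*

**Proof.** Below, $n\ge1$, and $C$ denotes finite constants which depend only on the market. Let $\mathcal F_n$ be generated by the first $n$ inputs. We have $0\le X_i^{n+1}\le\rho_iV^{n+1}$ and $\mathbb E(X_i^{n+1}\mid\mathcal F_n)=\chi_i(r_i^n)$.

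**Step 1 (mean reversion).** Put

$$
h_i(u)=(1-R_i)^2-(1-u)^2=2(1-R_i)(u-R_i)-(u-R_i)^2 .
$$

Let $r\in\mathcal P_N$. Since $\chi_i$ is non-increasing, (5.1) gives

$$
\sum_i\chi_i(r_i)(1-R_i)(r_i-R_i)\le\sum_i\big[(1-R_i)\chi_i(R_i)-c\big](r_i-R_i)\le0 .
$$

Together with (2.1), this yields

$$
\sum_i\chi_i(r_i)h_i(r_i)\le-\mu|r-R|^2.\tag{5.4}
$$

**Step 2 (growth of the weights).** The martingale $S_i^n=\sum_{k=1}^n(X_i^k-\chi_i(r_i^{k-1}))$ satisfies $\mathbb E(S_i^n)^2\le Cn$, and

$$
1+\mu n+S_i^n\le A_i^n\le1+\bar\mu n+S_i^n .
$$

Chebyshev's inequality and the bound $A_i^n\ge1$ give

$$
\mathbb P(A_i^n\le\mu n/2)\le C/n,\qquad\mathbb E(1/A_i^n)\le C/n.\tag{5.5}
$$

Set $\Lambda=\bar\mu+2$. Since $S_i^n\le n+(S_i^n)^2/(4n)$, we also have

$$
A_i^n\le\Lambda n+(S_i^n)^2/(4n).\tag{5.6}
$$

**Step 3 (a Lyapunov function).** Let $U_n=\sum_iA_i^n(x_i^n-R_i)^2$. The projection does not increase the weighted distance to $R$, so

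$$
\begin{aligned}
U_{n+1}&\le\sum_iA_i^{n+1}\Big(x_i^n-R_i+\frac{X_i^{n+1}(1-x_i^n)}{A_i^{n+1}}\Big)^2\\
&\le U_n+\sum_iX_i^{n+1}h_i(x_i^n)+\sum_i\frac{(X_i^{n+1})^2}{A_i^n}.
\end{aligned}
$$

Here we used the identity $(u-R_i)^2+2(u-R_i)(1-u)=h_i(u)$. We now condition on $\mathcal F_n$, and use $|r_i^n-x_i^n|\le1/n$, (5.4) and (5.5). This gives

$$
\mathbb EU_{n+1}\le\mathbb EU_n-\mu\,\mathbb E|x^n-R|^2+C/n .
$$

By (5.6), $\mathbb EU_n\le\Lambda n\,\mathbb E|x^n-R|^2+C$. Hence, for some constant $C_1$,

$$
\mathbb EU_{n+1}\le\Big(1-\frac\mu{\Lambda n}\Big)\mathbb EU_n+\frac{C_1}n .
$$

As $\mu<\Lambda$, induction shows that $\mathbb EU_n\le\max(\mathbb EU_1,C_1\Lambda/\mu)$ for all $n$. Finally, by (5.5),

$$
\mathbb E|x^n-R|^2\le\frac{2\,\mathbb EU_n}{\mu n}+2\sum_i\mathbb P(A_i^n\le\mu n/2)\le\frac Cn .
$$

The same bound follows for $r^n$. $\square$

## 6 The slow regime

**Proposition 6.1.** *For every $\varepsilon>0$, some procedure in $\mathcal A_{1/4}$ has efficiency at least $1-\varepsilon$ in every market.*

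**Proof.** **Step 1 (the target).** Let $J>N$ be an integer. Let $\mathcal G$ be the set of points of $\mathcal P_N$ whose coordinates are multiples of $1/J$, and let $\kappa$ be its cardinality. For each $v\in\mathcal P_N$, rounding up provides some $g\in\mathcal G$ with $g_i\ge(1-N/J)v_i$ for all $i$. By monotonicity and concavity, $\max_{\mathcal G}\Phi\ge(1-N/J)\Phi^*$.

For an integer $\ell\ge1$ and $z\in\mathbb R_+^{\mathcal G}\setminus\{0\}$, set

$$
\Gamma(z)=\frac{\sum_g(z_g)^\ell\,g}{\sum_g(z_g)^\ell}\in\mathcal P_N,
$$

and let $\Gamma(0)$ be the uniform split. Put $\bar z=(\Phi(g))_{g\in\mathcal G}$, which has positive coordinates, and $R=\Gamma(\bar z)$. This target is continuous on $\Theta$. By concavity of $\Phi$ and Jensen's inequality,

$$
\Phi(R)\ge\frac{\sum_g\Phi(g)^{\ell+1}}{\sum_g\Phi(g)^\ell}\ge\Big(\frac1\kappa\sum_g\Phi(g)^\ell\Big)^{1/\ell}\ge\kappa^{-1/\ell}\Big(1-\frac NJ\Big)\Phi^*.
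$$

We choose $J$, then $\ell$, so that the right-hand side is at least $(1-\varepsilon)\Phi^*$.

**Step 2 (the procedure).** Independently of everything else, order $k$ is declared a *trial* with probability $k^{-1/2}$. A trial is split according to a uniformly drawn point of $\mathcal G$. Let $\Pi^k$ be the profit of order $k$, and set

$$
z_g^n=\frac1n\sum_{k=1}^n\kappa\sqrt k\;\Pi^k\,\mathbf 1_{\{\text{order }k\text{ is a trial at }g\}} .
$$

If order $n+1$ is not a trial, we take $r^n=\Gamma(z^n)$.

The summands are independent, with mean $\Phi(g)$ and second moment $O(\sqrt k)$. Thus $\mathbb E|z^n-\bar z|^2=O(n^{-1/2})$. The map $\Gamma$ is bounded, and smooth near $\bar z$, so $|\Gamma(z)-R|\le C|z-\bar z|$ for all $z$. Therefore

$$
\mathbb E|r^n-R|^2\le2(n+1)^{-1/2}+C^2\,\mathbb E|z^n-\bar z|^2=O(n^{-1/2}).\qquad\square
$$

**Proof of Theorem 2.1.** Proposition 6.1 settles the case $\beta\le1/4$.

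If $\beta>1/4$, every procedure in $\mathcal A_\beta$ satisfies (MS), so $e_N(\beta)\le N/(2N-1)$ by Theorem 4.1(a). For $\beta\le1/2$, the procedure (5.3) attains this value, by Proposition 5.1 and Theorem 5.1.

If $\beta>1/2$, then (FAST) holds, so $e_N(\beta)\le1/N$ by Theorem 4.1(c). The constant uniform split attains this value, because $\sum_i\varphi_i(1/N)\ge\frac1N\sum_i\varphi_i(1)\ge\Phi^*/N$. $\square$

## 7 Concluding remarks

### 7.1 About the assumptions

*Continuity cannot be removed from Theorem 4.1.* In Section 6, order the grid and replace $\Gamma(z^n)$ by the first $g$ such that $z_g^n\ge\max_{g'}z_{g'}^n-n^{-1/8}$. With probability tending to $1$, $r^n$ is then the first maximizer of $\Phi$ on $\mathcal G$. So (TIGHT) and (FAST) hold, and the efficiency is at least $1-N/J$. As with Hodges' superefficient estimator, the speed is obtained by thresholding, and here the limit jumps under arbitrarily small changes of the market.

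*A compact family of markets suffices.* The CLT of [11] needs a gain constant adapted to the market, so one may wish to tune a procedure to a bounded set of parameters. This does not help once the set is large. Indeed, (3.5) gives $|\dot m_i|\le|\dot q_i|/q_i$. So the path used in Section 4 stays in the box

$$
|m_i-\log(\theta Q)|\le2\log Q,\qquad 1/Q\le q_i\le Q,\qquad i\in\mathcal I_N.
$$

If $R$ is only defined on this box, we compose it with the projection on the box before solving (3.5). Hence, for each $\varepsilon>0$, there is a box, independent of the procedure, on which the assumptions of Theorem 4.1(a) already force an efficiency of at most $\frac N{2N-1}+\varepsilon$ in some market.

*What is not covered.* Our results concern deterministic limits. They do not apply to a procedure which commits for ever to a split chosen from a finite sample. The hard markets also have orders of constant size. If $V$ fluctuates independently of the pools, fixed proportions produce varying requests, and these can carry information on the slopes.

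### 7.2 Consequences for reinforcement

Section 8.2 of [11] weighs optimization against reinforcement. At an interior equilibrium $r$ of the reinforcement procedure, all the yields $\chi_i(r_i)$ equal $\Phi(r)$. The first inequality in (5.2) then gives $\Phi^*\le2\Phi(r)$, a factor familiar from Vetta's utility games [16].

With unknown delivery functions, no procedure satisfying (CONT) and a CLT has a worst-case efficiency which exceeds this value $1/2$ by more than $1/(4N-2)$. Within this class, and for many pools, equalizing the mean yields is thus almost the best possible target.

## Appendix: a Lipschitz criterion

**Lemma A.1.** *Let $f:[0,1]\to\mathbb R^N$ be continuous, let $\omega(s,t)=\max_{s\le v\le t}|f(v)-f(s)|$, and let $\varepsilon\in(0,1/2]$. Suppose that $[0,1]$ is the union of countably many closed sets $E_k$, and that there are numbers $\eta_k>0$ such that*

$$
|f(t)-f(s)|\le\varepsilon\max\big(t-s,\omega(s,t)\big)\qquad\text{whenever }s,t\in E_k,\ 0<t-s\le\eta_k.\tag{A.1}
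$$

*Then $f$ is $\varepsilon$-Lipschitz.*

**Proof.** Let $F$ be the closed set of points which have no neighbourhood in $[0,1]$ on which $f$ is $\varepsilon$-Lipschitz. By compactness and continuity, $f$ is $\varepsilon$-Lipschitz on every interval $[s,t]$ such that $(s,t)\cap F=\emptyset$. So it suffices to prove that $F$ is empty.

Suppose that it is not. By Baire's theorem, there are an index $k$ and a relatively open interval $I\subset[0,1]$ such that $\emptyset\ne F\cap I\subset E_k$. We may assume that $I$ has length at most $\eta_k$.

Let $s<t$ belong to $F\cap I$. For $v\in[s,t]$, let $v'$ be the last point of $F$ in $[s,v]$. Then

$$
|f(v)-f(s)|\le|f(v')-f(s)|+\varepsilon(v-v')\le\varepsilon\max\big(t-s,\omega(s,t)\big)+\varepsilon(t-s).
$$

If $\omega(s,t)>t-s$, taking the maximum over $v$ gives $\omega(s,t)<2\varepsilon\,\omega(s,t)$, which is impossible. So $\omega(s,t)\le t-s$, and (A.1) gives $|f(t)-f(s)|\le\varepsilon(t-s)$.

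Now let $s<t$ be arbitrary points of $I$. If $[s,t]$ misses $F$, the same bound holds. Otherwise we cut $[s,t]$ at the first and last points of $F\cap[s,t]$, and the bound holds on each of the three pieces. Thus $f$ is $\varepsilon$-Lipschitz on $I$, which contradicts $F\cap I\ne\emptyset$. $\square$
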